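# An Elementary Consistency Proof for Kernel Instrument Space Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel maximum moment restriction (KMMR) estimates a conditional moment model by using a reproducing kernel Hilbert space (RKHS) as its space of instruments. Zhang, Muandet, Schölkopf and Imaizumi proposed a kernel effective information criterion (KEIC) for choosing this space. Their main theorem says that KEIC consistently selects the least identifiable instrument space (LIIS). Their proof relies on convergence of kernel matrix eigenvalues, consistency of the parameter estimators, and the limit law of a degenerate U-statistic. We give a short proof that needs none of these. Its only tools are the strong law for real random variables, Fatou's lemma for series, and the Cauchy–Schwarz and Markov inequalities. We also analyze the accompanying identification test directly, and deduce consistency of the complete two-step procedure.

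## 1 Introduction

Conditional moment restrictions describe instrumental variable (IV) regression and many other models in causal inference and econometrics. The KMMR framework [2, 3] turns such a restriction into a quadratic risk determined by a kernel. A poor kernel may fail to identify the parameter, while a needlessly rich one may hurt estimation.

Zhang et al. [1] therefore define the LIIS as the identifying candidate of least effective dimension. They select it in two steps: an identification test criterion (ITC) screens the candidates, and KEIC chooses among those that remain. Their main result [1, Theorem 5] states that KEIC finds the LIIS among the identifiable candidates with probability tending to one.

**Our contributions.** We reprove that result in full as Theorem 3. The entire argument is in Appendix A and rests on two observations.

**(a) The risk term needs one expectation.** Every competitor of the LIIS has nonnegative empirical risk. The minimized risk of the LIIS is at most its empirical risk at the true parameter, whose mean is exactly $\sigma^2/n$ for a constant $\sigma^2$. Markov's inequality thus replaces both estimator consistency and the U-statistic limit law.

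**(b) The penalty term needs only Fatou's lemma.** For a kernel matrix $K$, both $\mathrm{Tr}(K^2)/n^2$ and $\{(\mathrm{Tr}\,K)^2-\mathrm{Tr}(K^2)\}/n^2$ are series of nonnegative terms that converge term by term. Fatou's lemma then bounds the limit from both sides. No eigenvalue of $K$ has to be tracked.

The remaining results are not needed for Theorem 3. They treat the ITC and the two-step procedure, and they show that a moment condition left implicit in [1] cannot be omitted.

## 2 Preliminaries

### 2.1 Conditional moment restriction (CMR)

Let $(x_i,z_i)$, $i\ge1$, be independent copies of $(X,Z)$, and let $(X',Z')$ be a further independent copy. Let $\varphi_\theta(X)\in\mathbb R$ be a residual indexed by $\theta\in\Theta$. In IV regression, $X=(\tilde X,Y)$ and $\varphi_\theta(X)=Y-f(\tilde X;\theta)$. A parameter $\theta$ satisfies the CMR if $\mathbb E[\varphi_\theta(X)\mid Z]=0$ almost surely.

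### 2.2 Kernel maximum moment restriction (KMMR)

An instrument space is an RKHS $\mathcal H$ with a measurable positive semidefinite kernel $k$. Its risk and empirical risk are

$$
R(\theta)=\mathbb E[\varphi_\theta(X)k(Z,Z')\varphi_\theta(X')],\qquad
\hat R(\theta)=\frac1{n^2}\sum_{i,i'=1}^n\varphi_\theta(x_i)k(z_i,z_{i'})\varphi_\theta(x_{i'})\ge0. \tag{1}
$$

We write $\hat\theta$ for a minimizer of $\hat R$. As in [1], the kernel has a Mercer expansion

$$
k(z,z')=\sum_{a\ge1}\lambda_a e_a(z)e_a(z'),\qquad \lambda_a\ge0,\quad 0<\sum_a\lambda_a<\infty. \tag{2}
$$

Here the $e_a$ are orthonormal in $L^2(P_Z)$, and (2) holds for all $z,z'$ in a set of probability one. The series converges absolutely by Cauchy–Schwarz. The *effective dimension* is

$$
\mathrm E=\Big(\sum_a\lambda_a\Big)\Big(\sum_a\lambda_a^2\Big)^{-1/2}.
$$

The bounds on $\sum_a\lambda_a$ in (2) say just that $\mathrm E$ is defined and finite. The kernel need not be bounded.

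## 3 Least identifiable instrument space (LIIS)

Fix candidates $\mathcal H_1,\dots,\mathcal H_M$. A subscript $j$ marks a quantity belonging to $\mathcal H_j$.

**Assumption 1 (Global identification).** Exactly one $\theta_0\in\Theta$ satisfies the CMR.

The closed form (1) is quoted in [1] from [2, Theorem 3.3], whose hypothesis is $\mathbb E[\varphi_\theta(X)^2k(Z,Z)]<\infty$. We keep this standing hypothesis, but only at $\theta_0$:

$$
\sigma_j^2:=\mathbb E[\varphi_{\theta_0}(X)^2k_j(Z,Z)]<\infty. \tag{3}
$$

Since $k(z,z')^2\le k(z,z)k(z',z')$, condition (3) makes the integrand of $R_j(\theta_0)$ integrable. Conditioning on $(Z,X',Z')$ then gives $R_j(\theta_0)=0$. We call $\mathcal H_j$ *identifiable* if $R_j$ has no other zero, and write $\mathcal M$ for the set of such $j$.

**Assumption 2 (Unique LIIS).** The set $\mathcal M$ is nonempty, and $j\mapsto\mathrm E_j$ has a unique minimizer $l$ on $\mathcal M$.

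**Definition 1 (LIIS [1]).** The space $\mathcal H_l$ is the least identifiable instrument space.

## 4 Consistency of the selection criteria

### 4.1 Criterion 1: identification test criterion (ITC)

For this criterion, let $\Theta\subset\mathbb R^c$, put $g_\theta=\nabla_\theta\varphi_\theta$, and define

$$
F(\theta)=\mathbb E[g_\theta(X)k(Z,Z')g_\theta(X')^\top].
$$

Split the sample, independently of its values, into two parts of sizes proportional to $n$. Let $\hat F$ be the average of $g_{\hat\theta}(x_i)k(z_i,z_{i'})g_{\hat\theta}(x_{i'})^\top$ over all ordered pairs $(i,i')$ from the first part. Let $\hat\nu$ be its smallest eigenvalue, $\hat C$ a corresponding unit eigenvector, and $\hat T=\hat\nu^2$. Let $\hat\Lambda$ be the empirical variance of

$$
\big(\hat C^\top g_{\hat\theta}(x_i)\big)\,k(z_i,z_{i'})\,\big(\hat C^\top g_{\hat\theta}(x_{i'})\big)
$$

over all ordered pairs from the second part. The space *passes the ITC* if $n\hat T>Q\hat\Lambda$, where $Q>0$ is a fixed $\chi^2_1$ quantile.

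We say that $\mathcal H$ is *regular at* $\theta_*$ if, on some neighborhood $U$ of $\theta_*$, the gradient $g_\theta(x)$ is continuous in $\theta$ and $\mathbb E[\sup_{\theta\in U}\|g_\theta(X)\|^2k(Z,Z)]<\infty$. The model is *linear* if $\varphi_\theta$ is affine in $\theta$. In that case $g$ and $F$ do not depend on $\theta$.

**Theorem 1 (Consistency of ITC).** *Let $\mathcal H$ be regular at $\theta_*$.*

1. *Suppose that $F(\theta_*)$ is nonsingular, and that either $\hat\theta\to\theta_*$ in probability or the model is linear. Then $\mathcal H$ passes with probability tending to one. The same holds if $\hat\Lambda$ is replaced by a constant.*
2. *Suppose that the model is linear and $F$ is singular. Then $n\hat T=O_p(1/n)$, and $\mathcal H$ passes with probability tending to zero.*

Part 1 is the power statement [1, Theorem 2], with the regularity condition written out.

**Remark 1.** The ITC statement [1, Theorem 3] assumes that $R$ is "consistent to" the CMR. Its proof uses this to conclude that $\theta_0$ is the only zero of $R$. That is already identifiability, so under this hypothesis the statement holds for any selection rule. Part 2 above covers candidates that fail to identify $\theta_0$.

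### 4.2 Criterion 2: kernel effective information criterion (KEIC)

**Effective dimension.** With $K=[k(z_i,z_{i'})]_{i,i'\le n}$, put

$$
\hat{\mathrm E}=\mathrm{Tr}(K)\,\mathrm{Tr}(K^2)^{-1/2},
$$

and put $\hat{\mathrm E}=0$ if $K=0$. The next result is [1, Theorem 4].

**Theorem 2.** *Under (2), $\hat{\mathrm E}\to\mathrm E$ almost surely.*

**Information criterion.** The criterion of [1] is

$$
\mathrm{KEIC}(\mathcal H_j)=n\hat R_j(\hat\theta_j)+\hat{\mathrm E}_j\log n .
$$

Our main subject is the following result, which is [1, Theorem 5].

**Theorem 3 (Consistency of KEIC).** *Under Assumptions 1 and 2, with probability tending to one, $l$ is the unique minimizer of $\mathrm{KEIC}(\mathcal H_j)$ over $j\in\mathcal M$.*

**Remark 2.** The proof uses no structure on $\Theta$ and no continuity in $\theta$, and it uses (3) only for $j=l$. The estimators may be arbitrary as long as $\hat R_l(\hat\theta_l)\le\hat R_l(\theta_0)$. The factor $\log n$ may be replaced by any positive sequence tending to infinity.

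### 4.3 The two-step procedure

The procedure minimizes KEIC over the candidates that pass the ITC.

**Theorem 4 (Consistency of the two-step procedure).** *Suppose that Assumptions 1 and 2 hold, together with one of the following conditions.*

1. *The model is linear, $\theta_0$ is interior to $\Theta$, and every candidate is regular at $\theta_0$.*
2. *Every candidate is identifiable, $\Theta$ is compact, $R_l$ is continuous, $\hat R_l\to R_l$ uniformly in probability, and $\mathcal H_l$ is regular at $\theta_0$ with $F_l(\theta_0)$ nonsingular.*

*Then the procedure selects $\mathcal H_l$ with probability tending to one.*

## 5 Related work

The LIIS, both criteria, and the statements of Theorems 2 and 3 are due to Zhang et al. [1]. We know of no other proof of their selection theorem. Earlier work on its ingredients falls into three groups: (i) information criteria, (ii) kernel matrix asymptotics, and (iii) rank tests.

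In the first group, KEIC follows BIC [4] and the moment selection criteria of Andrews [5]. Comparing a bounded fit term with a diverging penalty is the standard strategy there. Bounding a minimized criterion by its value at the truth is also a familiar device, and the mean computed in Appendix A.2 is the usual bias formula for a V-statistic. The proof in [1] instead invokes the limit law in [2, Theorem 4.1]. That law concerns a U-statistic at $\theta_0$, whereas KEIC contains a V-statistic at $\hat\theta$. Li, Lu and Song [6, Theorem 3.1] obtain the law of the latter under compactness, smoothness, fourth-moment and rank conditions. Our proof shows that neither law is needed for selection.

In the second group, [1] derives Theorem 2 from convergence of individual eigenvalues [7]. A further step is then needed to pass to infinite sums. Rosasco, Belkin and De Vito [8] control such sums for bounded kernels through concentration of Hilbert space valued variables. The limit of $\hat{\mathrm E}^2$ is studied in [9, Theorem 3.1] by means of U-statistics. Our argument uses only averages of independent real variables. Applying Fatou's lemma to a quantity and to its complement is the classical device behind dominated convergence and Pratt's extension of it [10].

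In the third group, the ITC is modeled on the test of Robin and Smith [11]. Donald, Fortuna and Pipiras [12] point out that standard assumptions for rank testing exclude semidefinite matrix estimators. Theorem 1(2) and Section 6.2 are instances of that degeneracy.

## 6 Examples

### 6.1 The moment condition cannot be omitted

Let $Z$ be uniform on $\{-1,1\}$. Let $Y$ be independent of $Z$ with characteristic function $\exp(-|t|^{3/2})$, so that $Y$ has mean zero and infinite variance. Take $\varphi_\theta=Y-\theta$ on $\Theta=\mathbb R$, and

$$
k_1(z,z')=4+2zz',\qquad k_2(z,z')=1+zz'.
$$

Then $R_1(\theta)=4\theta^2$ and $R_2(\theta)=\theta^2$, so both spaces are identifiable. Since $\mathrm E_1=3/\sqrt5<\sqrt2=\mathrm E_2$, the LIIS is $\mathcal H_1$. Only (3) fails.

With bars denoting sample means,

$$
r_n:=\min_\theta\hat R_2(\theta)=\min_\theta\big\{(\bar y-\theta)^2+(\overline{zy}-\theta\bar z)^2\big\}
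=\frac{(\overline{zy}-\bar z\,\bar y)^2}{1+\bar z^2}.
$$

Both $n^{1/3}\bar y$ and $n^{1/3}\overline{zy}$ have the law of $Y$, and $\bar z\to0$. Hence $n^{2/3}r_n\to Y^2$ in distribution, and $Y^2>0$ almost surely. Moreover $\hat R_1\ge2\hat R_2$, and $\hat{\mathrm E}_2\le\sqrt2$ because $K_2$ has rank at most two. Therefore

$$
\mathrm{KEIC}(\mathcal H_1)-\mathrm{KEIC}(\mathcal H_2)\ge nr_n-\sqrt2\log n\longrightarrow\infty
$$

in probability, and KEIC selects the wrong space.

### 6.2 The null distribution of the ITC

According to [1, Theorem 6], if $F$ has rank $c-1$, then $n\hat T$ converges in law to a positive multiple of $\chi^2_1$. Theorem 1(2) shows that this is incorrect for linear models.

For a direct check, take $Z$ standard normal, $Y=0$, $\varphi_\theta=Y-\theta Z$ and $k\equiv1$. Then $c=1$, $F=0$ and $\hat\theta=0$ almost surely, and the multiple specified in [1] is $\mathrm{Var}(ZZ')=1$. However, $\hat T$ is the fourth power of a sample mean of the $z_i$, so $n\hat T\to0$ in probability. This degeneracy is why Theorem 4(1) holds at a fixed nominal level.

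## 7 Conclusions

Consistency of KEIC follows from one expectation and two applications of Fatou's lemma. It needs no distribution theory and no analysis of the parameter estimators. For linear models, the complete two-step procedure is consistent even when some candidates fail to identify the parameter.

## References

[1] R. Zhang, K. Muandet, B. Schölkopf and M. Imaizumi. Instrument space selection for kernel maximum moment restriction. arXiv:2106.03340, 2021.

[2] K. Muandet, W. Jitkrittum and J. Kübler. Kernel conditional moment test via maximum moment restriction. In *Uncertainty in Artificial Intelligence*, 2020. arXiv:2002.09225.

[3] R. Zhang, M. Imaizumi, B. Schölkopf and K. Muandet. Instrumental variable regression via kernel maximum moment loss. arXiv:2010.07684, 2020.

[4] G. Schwarz. Estimating the dimension of a model. *Annals of Statistics*, 6:461–464, 1978.

[5] D. W. K. Andrews. Consistent moment selection procedures for generalized method of moments estimation. *Econometrica*, 67:543–563, 1999.

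[6] Y. Li, H. Lu and X. Song. Kernel minimum distance estimation and testing with conditional moment restrictions: A unified framework. arXiv:2607.16605, 2026.

[7] C. T. H. Baker. *The Numerical Treatment of Integral Equations*. Clarendon Press, 1977.

[8] L. Rosasco, M. Belkin and E. De Vito. On learning with integral operators. *Journal of Machine Learning Research*, 11:905–934, 2010.

[9] *The spectral dimension of NTKs is constant: A theory of implicit regularization, finite-width stability, and scalable estimation.* arXiv:2512.00860, 2025.

[10] J. W. Pratt. On interchanging limits and integrals. *Annals of Mathematical Statistics*, 31:74–77, 1960.

[11] J.-M. Robin and R. J. Smith. Tests of rank. *Econometric Theory*, 16:151–175, 2000.

[12] S. Donald, N. Fortuna and V. Pipiras. On rank estimation in symmetric matrices: The case of indefinite matrix estimators. *Econometric Theory*, 23:1217–1232, 2007.

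## Appendix A. Proofs for KEIC

### A.1 Proof of Theorem 2

Put $t=\sum_a\lambda_a$, $s=\sum_a\lambda_a^2$ and $m_{ab}=n^{-1}\sum_{i=1}^n e_a(z_i)e_b(z_i)$. Substituting (2) gives

$$
\hat t:=\frac{\mathrm{Tr}(K)}n=\sum_a\lambda_am_{aa},\qquad
\hat s:=\frac{\mathrm{Tr}(K^2)}{n^2}=\sum_{a,b}\lambda_a\lambda_b\,m_{ab}^2,
$$

and hence

$$
\hat t^{\,2}-\hat s=\sum_{a,b}\lambda_a\lambda_b\,(m_{aa}m_{bb}-m_{ab}^2).
$$

The terms of the last series are nonnegative by Cauchy–Schwarz.

By the strong law, almost surely $\hat t\to\mathbb E[k(Z,Z)]=t$ and $m_{ab}\to\mathbf 1\{a=b\}$ for all of the countably many pairs $(a,b)$. On this event, Fatou's lemma applied to the two double series gives

$$
\liminf\hat s\ge s,\qquad \liminf\,(\hat t^{\,2}-\hat s)\ge t^2-s.
$$

Since $\hat t\to t$, the second inequality says that $\limsup\hat s\le s$. Thus $\hat s\to s>0$, and $\hat{\mathrm E}=\hat t/\sqrt{\hat s}\to\mathrm E$. ∎

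### A.2 Proof of Theorem 3

In the double sum defining $\hat R_l(\theta_0)$, the $n$ diagonal terms have mean $\sigma_l^2$, and all other terms have mean $R_l(\theta_0)=0$. So the nonnegative variable $W=n\hat R_l(\theta_0)$ has mean $\sigma_l^2$. Since $\hat\theta_l$ minimizes $\hat R_l$ and every $\hat R_j$ is nonnegative,

$$
\mathrm{KEIC}(\mathcal H_j)-\mathrm{KEIC}(\mathcal H_l)\ \ge\ (\hat{\mathrm E}_j-\hat{\mathrm E}_l)\log n-W .
$$

Choose $\gamma>0$ with $\mathrm E_j-\mathrm E_l>\gamma$ for all $j\in\mathcal M\setminus\{l\}$. For $n\ge2$, the right side is positive unless $W\ge\gamma\log n$ or $\hat{\mathrm E}_j-\hat{\mathrm E}_l\le\gamma$. Markov's inequality therefore gives

$$
\mathrm P(l\text{ is not the unique minimizer})\ \le\ \frac{\sigma_l^2}{\gamma\log n}+\sum_{j\in\mathcal M\setminus\{l\}}\mathrm P\big(\hat{\mathrm E}_j-\hat{\mathrm E}_l\le\gamma\big).
$$

This tends to zero by Theorem 2. ∎

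## Appendix B. Proofs for ITC and the two-step procedure

### B.1 Proof of Theorem 1

Let $A_\theta$ be the array whose $a$-th row is $\sqrt{\lambda_a}\,e_a(Z)g_\theta(X)^\top$. Its Frobenius norm satisfies $\|A_\theta\|^2=k(Z,Z)\|g_\theta(X)\|^2$. Let $\mathbb P_1$ and $\mathbb P_2$ denote averages over the two parts of the sample. Put $B=\mathbb EA_{\theta_*}$ and $\hat B_r=\mathbb P_rA_{\hat\theta}$, both taken entrywise. By (2),

$$
F(\theta_*)=B^\top B,\qquad \hat F=\hat B_1^\top\hat B_1,\qquad \sqrt{\hat\nu}=\|\hat B_1\hat C\|=\min_{\|v\|=1}\|\hat B_1v\|.
$$

Summing the variances of the entries gives

$$
\mathbb E\|\mathbb P_rA_{\theta_*}-B\|^2=O(1/n),\qquad r=1,2. \tag{4}
$$

Put $\xi=A_{\hat\theta}\hat C$. The quantities whose variance defines $\hat\Lambda$ are the inner products of the values of $\xi$ at two sample points. Therefore

$$
\hat\Lambda=\sum_{a,b}\big(\mathbb P_2[\xi_a\xi_b]\big)^2-\|\hat B_2\hat C\|^4. \tag{5}
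$$

**Part 1.** In a linear model $A_{\hat\theta}=A_{\theta_*}$, so we may replace $\hat\theta$ by $\theta_*$. We can thus assume that $\hat\theta\to\theta_*$ in probability.

Let $D_\delta=\sup_{\|\theta-\theta_*\|\le\delta}\|A_\theta-A_{\theta_*}\|$. Regularity and dominated convergence give $\mathbb ED_\delta\to0$ as $\delta\to0$. For every $\varepsilon>0$,

$$
\mathrm P\big(\|\hat B_1-\mathbb P_1A_{\theta_*}\|>\varepsilon\big)\le\mathrm P(\|\hat\theta-\theta_*\|>\delta)+\mathbb ED_\delta/\varepsilon .
$$

Letting $n\to\infty$ and then $\delta\to0$, and using (4), we get $\hat B_1\to B$ in probability. So $\hat\nu$ converges in probability to the smallest eigenvalue of $F(\theta_*)$, which is positive. Hence $n\hat T\to\infty$ in probability.

On the event $\hat\theta\in U$, equation (5) and Cauchy–Schwarz give $\hat\Lambda\le(\mathbb P_2\sup_{\theta\in U}\|A_\theta\|^2)^2$. Thus $\hat\Lambda=O_p(1)$, and the claim follows.

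**Part 2.** Now $A=A_\theta$ does not depend on $\theta$, and $Bv=0$ for some unit vector $v$. By (4),

$$
\sqrt{\hat\nu}\le\|\hat B_1v\|\le\|\hat B_1-B\|=O_p(n^{-1/2}).
$$

This gives $n\hat T=O_p(1/n)$. It also gives $\|\hat B_2\hat C\|\le\sqrt{\hat\nu}+\|\hat B_2-\hat B_1\|=o_p(1)$.

If $\mathbb E[A^\top A]$ is singular, then $Aw=0$ almost surely for some unit vector $w$. In that case $\hat T=0$ almost surely, and the space does not pass.

Otherwise, let $A^{(L)}$ consist of the first $L$ rows of $A$. The matrices $\mathbb E[A^{(L)\top}A^{(L)}]$ converge to $\mathbb E[A^\top A]$, so we can fix $L$ for which the smallest eigenvalue $\eta$ is positive. Keep only the terms with $a=b\le L$ in (5). Cauchy–Schwarz and the law of large numbers then give

$$
\hat\Lambda\ \ge\ \frac1L\Big(\hat C^\top\,\mathbb P_2[A^{(L)\top}A^{(L)}]\,\hat C\Big)^2-o_p(1)\ \ge\ \frac{\eta^2}L-o_p(1).
$$

Hence $\mathrm P(n\hat T>Q\hat\Lambda)\to0$. ∎

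### B.2 Proof of Theorem 4

Let $\hat{\mathcal M}$ index the candidates that pass the ITC. By Theorem 3, it suffices to show that $l\in\hat{\mathcal M}\subset\mathcal M$ with probability tending to one.

Under condition 1, substitute $\varphi_\theta=\varphi_{\theta_0}+g^\top(\theta-\theta_0)$ into (1). All terms are integrable, and those containing $\varphi_{\theta_0}$ have mean zero by the CMR. Thus

$$
R_j(\theta)=(\theta-\theta_0)^\top F_j(\theta-\theta_0).
$$

Since $\theta_0$ is interior, $j\in\mathcal M$ exactly when $F_j$ is nonsingular. Theorem 1 now gives $\mathrm P(\hat{\mathcal M}=\mathcal M)\to1$.

Under condition 2, the inclusion $\hat{\mathcal M}\subset\mathcal M$ is automatic. Minimality of $\hat\theta_l$ and $R_l(\theta_0)=0$ give

$$
R_l(\hat\theta_l)\le2\sup_\theta|\hat R_l(\theta)-R_l(\theta)|=o_p(1).
$$

By continuity, compactness and identifiability, $R_l$ is bounded away from zero outside each neighborhood of $\theta_0$. Hence $\hat\theta_l\to\theta_0$ in probability, and Theorem 1(1) gives $\mathrm P(l\in\hat{\mathcal M})\to1$. ∎
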